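# Separability of convolutive mixings of post nonlinear mixtures: a counterexample and an elementary proof under amended assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vigliano, Parisi and Uncini claimed that, for a convolutive mixing of post nonlinear (PNL) mixtures, independence of the demixed outputs forces recovery of the sources up to permutation, scaling and delay. This paper shows that the claim is false as stated, so that no proof at full strength can exist. An amended statement with the same conclusion is proved for any number $N\ge2$ of sources. It assumes an invertible system, continuous nonvanishing derivatives, sources supported on compact intervals containing zero, and an explicit nonlinearity condition at the corners of the support. The proof is elementary. It needs neither regularity of the densities, nor whiteness of the outputs, nor the Darmois–Skitovich theorem. If independence is required for all bounded white sources, the corner condition can be replaced by nonlinearity of each distortion.

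*Keywords:* Blind source separation; Nonlinear ICA; Post nonlinear mixtures; Convolutive mixtures; Separability

## 1. Introduction

Independent component analysis (ICA) recovers unknown sources by making the outputs of a demixing system independent. For linear mixtures the method is justified by the Darmois–Skitovich theorem [1]. For general nonlinear mixtures it fails [2], so each structured nonlinear model needs its own separability result.

The PNL model was analysed by Taleb and Jutten [3], through the zeros of the source probability density function (pdf), and later by Achard and Jutten [4]. A geometric proof for two bounded sources was given in [5], and bounded sources with analytic nonlinearities were studied in [6]. More recently, identifiability results for wider classes of maps were obtained from discontinuities [7] and kinks [8] of the pdf.

In [9] the PNL block is followed by a convolutive channel, and Proposition 1 of that work asserts that this model is separable. Its proof is the only one for this model known to the present author. It first reduces the channel to a delay by a geometric argument, then follows [3], and finally appeals to linear ICA.

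In this paper that assertion is disproved, and a narrower one is proved in three steps. The faces of the source support pair each source with one output. A quadratic identity at the corners then removes the channel. Finally, the remaining nonlinearities are shown to have constant slope.

Several ingredients are borrowed. Reasoning on the border of the support comes from [5,6,9], and the first step is a relative of the grid preservation theorem of [7]. The last step uses a Pexider-type argument, as in [10], and the broken characteristics of John [11]. It also uses a special case of two known facts, that optimal transport is unique [12] and that it acts coordinatewise between product measures (see [13]). The required forms of these tools are all proved below.

## 2. Nonlinear convolutive mixing model

This section recalls the model, shows why the original assumptions are insufficient, and states the amended results.

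### 2.1. Model description

Let $\mathbf s[n]\in\mathbb R^N$, $N\ge2$, be the source vector. The mixing system applies a matrix $\mathbf A$, componentwise functions $\mathbf F=(f_1,\dots,f_N)$ and an FIR matrix $\mathbf Z$. The demixing system applies an FIR matrix $\mathbf W$, componentwise functions $\mathbf G=(g_1,\dots,g_N)$ and a matrix $\mathbf B$. With $\mathbf H=\mathbf W*\mathbf Z$, the output is

$$\mathbf y[n]=\mathbf B\,\mathbf G\Big(\sum_{k=0}^{L}\mathbf H[k]\,\mathbf F(\mathbf A\mathbf s[n-k])\Big).\tag{1}$$

The sources are recovered if

$$\mathbf y[n]=\mathbf P\boldsymbol\Lambda\,\mathbf s[n-d]\tag{2}$$

for a permutation matrix $\mathbf P$, a nonsingular diagonal matrix $\boldsymbol\Lambda$ and a delay $d$. Throughout, signals are *independent* if they are mutually independent as processes. A signal is *white* if its samples are independent and identically distributed.

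### 2.2. Nonuniqueness under the original assumptions

The claim of [9] is that the outputs are independent if and only if (2) holds. Its assumptions are the following:

- $\mathbf A$ is nonsingular with no zero entry, and $\mathbf Z$ is invertible.
- The $f_i$ and $g_i$ are differentiable, invertible, monotone and zero preserving.
- The sources are independent, white and bounded, and each pdf vanishes somewhere.

Both examples below meet all these assumptions. They also have white outputs, invertible $\mathbf W$ and $\mathbf B$, and smooth functions with positive derivatives.

**Example 1 (gaps in the support).** Let $\tau$ be uniform on $\{-1,0,1\}$ and let $\varepsilon_1,\varepsilon_2$ be uniform on $[-0.1,0.1]$, all drawn independently at each time. Put

$$\mathbf s=\begin{bmatrix}\tau+\varepsilon_1\\ \varepsilon_2\end{bmatrix},\qquad \mathbf A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \mathbf B=\mathbf A^{-1},\qquad \mathbf Z=\mathbf W=\mathbf I.$$

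Choose a smooth odd increasing diffeomorphism $\chi$ of $\mathbb R$ with $\chi(t)=t$ for $|t|\le0.3$ and $\chi(t)=t-1$ for $|t-2|\le0.3$. Let $f_1,f_2$ be any smooth increasing diffeomorphisms of $\mathbb R$ fixing zero, and set $g_1=\chi\circ f_1^{-1}$ and $g_2=\chi^{-1}\circ f_2^{-1}$.

Now $\mathbf{As}=\tau[2,1]^T+\mathbf A\boldsymbol\varepsilon$, and the entries of $\mathbf A\boldsymbol\varepsilon$ have modulus at most $0.3$. Hence

$$\mathbf y=\mathbf A^{-1}\big(\tau[1,2]^T+\mathbf A\boldsymbol\varepsilon\big)=\begin{bmatrix}\varepsilon_1\\ \tau+\varepsilon_2\end{bmatrix}.$$

The outputs are independent, but $y_2$ depends on both sources.

**Example 2 (no distortion on the signal range).** Take sources uniform on $[-1,1]$, and let $f_i(t)=t$ on the range of $(\mathbf{As})_i$. Choose $\mathbf Z=\mathbf B=\mathbf I$, $\mathbf W=\mathbf A^{-1}$ and $g_i(t)=t+t^3$. The outputs $y_i=s_i+s_i^3$ are independent, but (2) fails.

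Two steps of the proof in [9] are unjustified. Its Eq. (39) infers a linear relation between two vectors from the shapes of their supports. Its Eq. (45) extends a property of one level set to the whole space. Both equations fail in Example 1.

### 2.3. Source separability

The examples show that the support must be restricted and that $\mathbf F$ must be nonlinear on it. Write

$$\boldsymbol\delta(\mathbf v)=\big[f_1'((\mathbf{Av})_1),\dots,f_N'((\mathbf{Av})_N)\big]^T$$

for the vector of slopes at a source value $\mathbf v$.

**Proposition 1.** *In model (1), suppose that:*

- (a) *$\mathbf A$ is nonsingular and has no zero entry;*
- (b) *$\mathbf B$ is nonsingular and $\mathbf H$ is one-to-one on bounded sequences, as happens when $\mathbf Z$ and $\mathbf W$ have stable inverses;*
- (c) *$f_i,g_i:\mathbb R\to\mathbb R$ fix zero and have continuous, nowhere vanishing derivatives;*
- (d) *the sources are independent and white, and each has a pdf whose support is a compact interval $I_i$ containing zero;*
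- (e) *(corner condition) no nonzero quadratic form vanishes at $\boldsymbol\delta(\mathbf v)$ for all $2^N$ corners $\mathbf v$ of the box $Q=I_1\times\dots\times I_N$.*

*Then the outputs are independent if and only if (2) holds.*

**Proof.** See Appendix A.

The corner condition is not needed if the same system has to work for every source distribution.

**Proposition 2.** *Suppose that (a)–(c) hold and that no $f_i$ is linear. The outputs are independent for all independent, white, bounded sources with pdfs if and only if (2) holds for all inputs.*

**Proof.** See Appendix B.

**Remarks.** For $N=2$, condition (e) says that $\delta_1/\delta_2$ takes at least three values at the four corners. For instance, take $\mathbf A$ and $\mathbf F$ from Experiment 1 of [9] and $Q=[0,1]^2$. Three of the values are about $0.13$, $3.07$ and $6.01$, so (e) holds.

In general, (e) imposes $2^N$ linear equations on $N(N+1)/2\le2^N$ coefficients. If each $(\mathbf{Av})_i$ takes distinct values at distinct corners, the slopes there can be varied freely, and (e) fails only on a proper algebraic set of slopes. It does fail, however, when $N\le4$, the $f_i$ are odd and $Q$ is symmetric about zero. The distortions tested in [9] are odd, so Proposition 1 does not cover them on exactly symmetric ranges.

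The proof in [9] also takes the outputs to be white. For independent, white, nonconstant outputs, the condition on $\mathbf H$ in (b) follows from the other assumptions. Indeed, the argument of $\mathbf G$ in (1) is then white and its support has interior points. Its spectral density is therefore a constant nonsingular matrix, so $\det\mathbf H(z)\ne0$ on the unit circle and $\mathbf H$ has a stable inverse.

## 3. Conclusion

The separability claim of [9] is false under its stated assumptions. Its conclusion was proved here for a fixed source distribution under (a)–(e). It was also proved for systems that work for all bounded white sources, under (a)–(c) and nonlinearity of each $f_i$.

Neither the interval assumption nor the corner condition can simply be deleted, but the added assumptions are not claimed to be the weakest possible. In particular, this paper does not settle whether, for a fixed source distribution, (e) can be replaced by nonlinearity of each $f_i$ on its input range.

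## Appendix A. Proof of Proposition 1

*Sufficient condition.* Permuting, scaling and delaying independent signals leaves them independent.

*Necessary condition.* Assume that the outputs are independent. Put $M=L+1$, and let $U:\mathbb R^{NM}\to\mathbb R^{NM}$ be the map (1) restricted to sequences of period $M$. By (a)–(c), $U$ is a $C^1$ diffeomorphism onto an open set. The $M$ output coordinates $y_i[\cdot]$ will be called *channel $i$*.

The set $X=U(Q^M)$ is a Cartesian product over the channels. To see this, note that the source process has the compact support $Q^{\mathbb Z}$ in the product topology. Its image under the continuous map (1) is the support of the output process, which is a product by independence. Moreover, (1) is one-to-one on $Q^{\mathbb Z}$ and commutes with time shifts. Thus $X$ consists exactly of the $M$-periodic elements of this product.

Three auxiliary propositions are needed. A *facet* of a box is a face on which one coordinate is fixed at an endpoint.

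**Proposition A.** *The outputs can be numbered so that, on both facets of $Q^M$ where $s_j[m]$ is at an endpoint, row $(j,m)$ of $(DU)^{-1}$ vanishes outside channel $j$. Consequently, at every corner of $Q^M$, $\partial y_i[n]/\partial s_j[m]=0$ for $i\ne j$.*

**Proof.** Let $\mathbf y$ be the image of a relative interior point of such a facet. Near $\mathbf y$ we have $X=\{\rho\ge0\}$, where $\rho(\mathbf y)=0$ and $\rho$ is coordinate $(j,m)$ of $U^{-1}$, up to a sign and a constant. The row in question is $\pm d\rho$.

Suppose that $d\rho$ involves two channels. Choose $\mathbf p$ in one and $\mathbf q$ in the other with $d\rho(\mathbf p)=d\rho(\mathbf q)=1$. For small $t>0$, both $\mathbf y+t(2\mathbf p-\mathbf q)$ and $\mathbf y+t(2\mathbf q-\mathbf p)$ lie in $X$. Since $X$ is a product, so does $\mathbf y-t(\mathbf p+\mathbf q)$. But $\rho=-2t+o(t)<0$ there. Hence the row involves exactly one channel, which by continuity is the same on the whole facet.

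At a corner the $NM$ rows are linearly independent, so each channel receives exactly $M$ of them. Passing to an adjacent corner replaces just one facet by its opposite. Opposite facets therefore have the same channel. By shift invariance this channel depends only on $j$, and the count shows that it defines a permutation. After renumbering, $(DU)^{-1}$ is block diagonal at the corners, and hence so is $DU$. $\square$

**Proposition B.** *$\mathbf H$ has a single nonzero tap, which has exactly one nonzero entry in each row and column.*

**Proof.** Let $\mathbf C=\mathbf B^{-1}$. Given corners $\mathbf v_0,\dots,\mathbf v_L$ of $Q$, take the periodic input with $\mathbf s[-k]=\mathbf v_k$. By Proposition A, $\mathbf D_k=\partial\mathbf y[0]/\partial\mathbf s[-k]$ is diagonal. The chain rule gives

$$\boldsymbol\Gamma\,\mathbf H[k]\operatorname{diag}(\boldsymbol\delta(\mathbf v_k))\,\mathbf A=\mathbf C\mathbf D_k,\qquad k=0,\dots,L,\tag{3}$$

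where $\boldsymbol\Gamma=\operatorname{diag}(\gamma_l)$ contains the slopes of $\mathbf G$. It is nonsingular and does not depend on $k$.

First take all $\mathbf v_k=\mathbf v$. Fix a real $z\ne0$, multiply (3) by $z^{-k}$ and sum. For $\boldsymbol\delta=\boldsymbol\delta(\mathbf v)$, the matrix $\mathbf K=\mathbf H(z)\operatorname{diag}(\boldsymbol\delta)\mathbf A$ then has entries of the form $K_{li}=c_{li}d_i/\gamma_l$. Therefore

$$c_{lp}c_{mi}K_{li}K_{mp}-c_{li}c_{mp}K_{lp}K_{mi}=0\qquad\text{for all }l,m,i,p.$$

The left side is a quadratic form in $\boldsymbol\delta$ whose coefficients do not depend on $\mathbf v$. By (e) it vanishes identically. Evaluating it at the $j$th unit vector gives

$$h_{lj}(z)\,h_{mj}(z)\,a_{ji}a_{jp}\,(c_{lp}c_{mi}-c_{li}c_{mp})=0.$$

For $l\ne m$, some choice of $i,p$ makes the last factor nonzero, since $\mathbf C$ is nonsingular. By (a), $h_{lj}h_{mj}=0$ as a polynomial in $z^{-1}$. Each column of $\mathbf H(z)$ thus has at most one nonzero entry. By (b), $\mathbf H(1)$ is nonsingular. So, after renumbering the $g_l$ together with the rows of $\mathbf W$ and the columns of $\mathbf B$, the matrix $\mathbf H(z)$ is diagonal with nonzero diagonal entries.

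Entry $(l,1)$ of (3) now reads

$$\gamma_l\,h_{ll}[k]\,\delta_l(\mathbf v_k)\,a_{l1}=c_{l1}(\mathbf D_k)_{11}.\tag{4}$$

Every $h_{ll}$ has a nonzero tap, so every $c_{l1}$ is nonzero. Hence, for each $k$, the numbers $h_{ll}[k]$ are all zero or all nonzero.

Suppose that they are nonzero at two lags $k\ne k'$. Take $\mathbf v_k=\mathbf v$ and set the other corners equal to a fixed $\mathbf v'$. Dividing the two instances of (4) shows that

$$\frac{h_{ll}[k]\,\delta_l(\mathbf v)}{h_{ll}[k']\,\delta_l(\mathbf v')}$$

does not depend on $l$. All the vectors $\boldsymbol\delta(\mathbf v)$ are then parallel, so the square of a nonzero linear form vanishes on them. This contradicts (e). $\square$

The third proposition concerns only two variables.

**Proposition C.** *Let $u,w$ be independent, with pdfs whose supports are compact intervals, and let $S$ be the rectangle of values of $(u,w)$. Let $\alpha\ne\beta$ be nonzero. Let $\varphi,\psi$ be increasing $C^1$ functions with $\varphi'(w+\alpha u)=\psi'(w+\beta u)$ on $\partial S$. Define $\hat u,\hat w$ by*

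$$\varphi(w+\alpha u)=\hat w+\alpha\hat u,\qquad\psi(w+\beta u)=\hat w+\beta\hat u.\tag{5}$$

*If $\hat u$ and $\hat w$ are independent, then $\varphi'(w+\alpha u)$ is constant on $S$.*

**Proof.** *Case $\alpha\beta>0$.* Every value of $w+\alpha u$ is attained on $\partial S$, so it suffices to show that the common slope $\lambda$ is constant there. By symmetry we may take $0<\beta<\alpha$.

From any boundary point other than the lower left and upper right corners, one can move within $S$ along $(1,-\alpha)$ or $(-1,\beta)$ to another boundary point. The first move preserves $w+\alpha u$ and the second preserves $w+\beta u$. Both therefore preserve $\lambda$, and both strictly decrease $\ell=2w+(\alpha+\beta)u$.

Take any boundary point other than the upper right corner, which is the unique maximizer of $\ell$. Minimize $\ell$ over the compact level set of $\lambda$ through this point. No move is possible from the minimizer, so it is the lower left corner. Thus $\lambda$ is constant off the upper right corner, and hence everywhere by continuity.

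*Case $\alpha\beta<0$.* We use the classical rearrangement inequality [14] in the following form. Let $\xi$ have a pdf on a compact interval $J$, let $\theta$ be bounded and nondecreasing on $J$, and let $\eta$ have the law of $\theta(\xi)$. Then

$$E[\xi\eta]\le E[\xi\theta(\xi)],\quad\text{with equality only if }\eta=\theta(\xi)\text{ almost surely.}\tag{6}$$

To verify it, let $\Theta$ be a primitive of $\theta$ and put $\Theta^*(t)=\max_{x\in J}(xt-\Theta(x))$. Then $\xi\eta\le\Theta(\xi)+\Theta^*(\eta)$. Almost surely $\xi$ is an interior continuity point of $\theta$, and there equality holds exactly when $\eta=\theta(\xi)$. The mean of the right side depends only on the two marginal laws, which proves (6).

Since $\alpha$ and $\beta$ have opposite signs,

$$|\beta|(w+\alpha u)(\hat w+\alpha\hat u)+|\alpha|(w+\beta u)(\hat w+\beta\hat u)=(|\alpha|+|\beta|)\big(w\hat w+|\alpha\beta|\,u\hat u\big).\tag{7}$$

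By the quantile transform, there is a nondecreasing function $\tilde u$ of $u$ with the law of $\hat u$, and a nondecreasing function $\tilde w$ of $w$ with the law of $\hat w$. By independence, $(\tilde u,\tilde w)$ has the same joint law as $(\hat u,\hat w)$.

Replace $(\hat u,\hat w)$ by $(\tilde u,\tilde w)$ in the identity (7). By (5) and (6), the mean of the left side cannot increase. By (6), neither mean on the right can decrease. Equality must therefore hold in both, so $\hat u=\tilde u$ and $\hat w=\tilde w$ almost surely.

Since $\hat u,\hat w$ are continuous on the support $S$, it follows that $\hat u$ depends only on $u$ and $\hat w$ only on $w$. Differentiating (5) gives $\varphi'(w+\alpha u)=\hat w'(w)=\hat u'(u)$, which is therefore constant. $\square$

We now complete the proof. By Proposition B, $\mathbf y[n+d]=V(\mathbf s[n])$, where

$$V(\mathbf s)=\mathbf B\,\boldsymbol\Phi(\mathbf r),\qquad\mathbf r=\mathbf{As},$$

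and $\boldsymbol\Phi$ has components $\phi_l(t)=g_l(h_{ll}[d]f_l(t))$. Rescale the $\phi_l$, compensating in $\mathbf B$, so that all their slopes equal $1$ at one corner of $Q$. They are then increasing. Since $DV$ is diagonal at that corner, rescaling the outputs gives $\mathbf B=\mathbf A^{-1}$. Thus

$$(DV)^{-1}=\mathbf B\operatorname{diag}\big(1/\phi_l'(r_l)\big)\mathbf A.$$

Proposition A now has two consequences.

1. On a facet where $s_j$ is fixed, row $j$ of $(DV)^{-1}$ is a multiple of the $j$th unit row. Multiplying it on the right by $\mathbf B$ shows that the slopes $\phi_l'(r_l)$ with $b_{jl}\ne0$ coincide on that facet.
2. On an edge parallel to axis $i$, every row $j\ne i$ has that form. Column $i$ is therefore a multiple of the $i$th unit vector. Multiplying it on the left by $\mathbf A$ and using (a) shows that all $N$ slopes coincide on that edge.

Call the common slope on the edges $\lambda$. We claim that it is constant. No row of $\mathbf B$ has a single nonzero entry, because $\mathbf A$ would then have a zero entry. This leaves two cases.

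*Every row of $\mathbf B$ has at least three nonzero entries.* Consider a facet on which $s_j=\sum_l b_{jl}r_l$ is fixed, and choose $l\ne m$ with $b_{jl}b_{jm}\ne0$. Because a third coefficient is nonzero, $r_l$ and $r_m$ can be varied independently near any relative interior point. The equation $\phi_l'(r_l)=\phi_m'(r_m)$ then makes both sides locally constant, hence constant on the facet. Every edge lies in a facet and the edges form a connected set, so $\lambda$ is constant.

*Some row has exactly two nonzero entries,* say $s_1=b_{11}r_1+b_{12}r_2$. Then $a_{2i}=\kappa a_{1i}$ for $i\ge2$, where $\kappa=-b_{11}/b_{12}$. With $u=s_1$ and $w=\sum_{i\ge2}a_{1i}s_i$ we have

$$r_1=w+\alpha u,\qquad r_2=\kappa(w+\beta u),$$

where $\alpha=a_{11}$ and $\beta=a_{21}/\kappa$ are nonzero and distinct by (a). Put $\varphi=\phi_1$ and $\psi(t)=\phi_2(\kappa t)/\kappa$. Since $\boldsymbol\Phi(\mathbf r)=\mathbf{Ay}$, Eq. (5) holds with the independent variables $\hat u=y_1$ and $\hat w=\sum_{i\ge2}a_{1i}y_i$.

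Every point of $\partial S$ comes from an edge of $Q$. Indeed, a side with $w$ extreme is the image of an edge, and a side with $u$ extreme is the image of a path of edges in a facet. The two slopes thus agree on $\partial S$. By Proposition C, $\phi_1'(r_1)$ is constant on $Q$, and again $\lambda$ is constant.

By the normalization, $\lambda=1$. Every value of $r_l$ on $Q$ is attained on an edge, so $\phi_l'=1$ on the whole range of $r_l$. This range contains zero and $\phi_l(0)=0$, so $V(\mathbf s)=\mathbf s$ on $Q$. Undoing the scaling and renumbering of the outputs gives (2). $\square$

## Appendix B. Proof of Proposition 2

Sufficiency is immediate. For necessity, use uniform sources on arbitrary boxes. This is allowed in Proposition A, whose proof uses neither (e) nor $\mathbf 0\in Q$.

Every point of $\mathbb R^N$ is a corner of some box. Hence, at every constant input, $DU$ has the block pattern of a permutation. Since $DU$ is continuous and invertible, this permutation is the same for all constant inputs, and thus for all boxes.

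Any two points $\mathbf v,\mathbf v'\in\mathbb R^N$ are corners of a common box. So (3) holds whenever every $\mathbf v_k$ is $\mathbf v$ or $\mathbf v'$, and these are the only choices used in Proposition B. As $\mathbf v$ ranges over $\mathbb R^N$, the vector $\boldsymbol\delta(\mathbf v)$ fills a product of nondegenerate intervals, because $\mathbf A$ is nonsingular and no $f_i'$ is constant. No nonzero quadratic form vanishes on such a set, so the conclusion of Proposition B holds.

The rest of Appendix A does not use (e). Applied to the cubes $[-R,R]^N$, it gives (2) on each of them. The cubes are nested, so $\mathbf P\boldsymbol\Lambda$ does not depend on $R$. $\square$

## References

[1] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (1994) 287–314.

[2] A. Hyvärinen, P. Pajunen, Nonlinear independent component analysis: existence and uniqueness results, Neural Networks 12 (1999) 429–439.

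[3] A. Taleb, C. Jutten, Source separation in post-nonlinear mixtures, IEEE Trans. Signal Process. 47 (1999) 2807–2820.

[4] S. Achard, C. Jutten, Identifiability of post-nonlinear mixtures, IEEE Signal Process. Lett. 12 (2005).

[5] M. Babaie-Zadeh, C. Jutten, K. Nayebi, A geometric approach for separating post non-linear mixtures, in: Proceedings of EUSIPCO, 2002.

[6] F.J. Theis, P. Gruber, Separability of analytic postnonlinear blind source separation with bounded sources, in: Proceedings of ESANN, 2004.

[7] V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent, On the identifiability of quantized factors, in: Proceedings of CLeaR, 2024, arXiv:2306.16334.

[8] I. Manring, K. Huang, Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources, arXiv:2609.21926, 2026.

[9] D. Vigliano, R. Parisi, A. Uncini, An information theoretic approach to a novel nonlinear independent component analysis paradigm, Signal Processing 85 (2005).

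[10] Q. Lyu, X. Fu, Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder, arXiv:2106.09070, 2021.

[11] F. John, The Dirichlet problem for a hyperbolic equation, Amer. J. Math. 63 (1941) 141–154.

[12] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, Comm. Pure Appl. Math. 44 (1991) 375–417.

[13] P. Ghosal, B. Sen, Multivariate ranks and quantiles using optimal transport: consistency, rates, and nonparametric testing, arXiv:1905.05340, 2019.

[14] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, Cambridge University Press, 1934, Chapter X.
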